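\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[algo2e,linesnumbered,boxruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}

\newcommand{\facloc}{\textsc{FacLoc}}
\newcommand{\pmedian}{$p$\textsc{Median}}
\newcommand{\pcenter}{$p$\textsc{Center}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}
\title{An Approximation Scheme for $p$-Median in the $k$-machine Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study clustering in the \textit{$k$-machine model}, where the metric is given by an undirected $n$-vertex graph with polynomially bounded positive integer edge lengths. Bandyapadhyay, Inamdar, Pai and Pemmaraju gave a $(6+\epsilon)$-approximation for the \textit{$p$-median} problem in $\tO(n/k)$ rounds, and showed that their output requirement forces $\tilde{\Omega}(n/k)$ rounds. For every constant $\epsilon>0$ we give a randomized $(1+\epsilon)$-approximation in $\tO(n/k)$ rounds. It works for every $p$ and opens exactly $p$ facilities. It uses the unrestricted local computation that the model allows. With polynomial local computation it matches any sequential polynomial-time constant-factor algorithm (for specified candidate facilities) up to an additive $\epsilon$. Both statements extend to $p$-means.

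We also show that a factor of $1+1/n$ for $p$-median, or any factor below $2$ for \textit{$p$-center}, needs $\tilde{\Omega}(n^2/k^2)$ rounds, even if only the open facilities are reported. Finally, if facilities need not learn the identities of their clients, we show that the known factors for $p$-center and \textit{facility location} can be obtained in $\tO(m/k^2+1)$ rounds on $m$-edge graphs.
\end{abstract}

\section{Introduction}

When the points to be clustered are the vertices of a large network, distances are not part of the input and have to be computed. If the network is spread over many machines, only a small share of them can be computed and exchanged. It is natural to ask how much this restriction costs in the quality of the clustering.

Bandyapadhyay, Inamdar, Pai and Pemmaraju \cite{BIPP} showed that it costs at most a constant factor. In the $k$-machine model of Klauck et al.~\cite{KNPR}, they obtained factors $3+\epsilon$ for facility location, $6+\epsilon$ for $p$-median and $2+\epsilon$ for $p$-center, each in $\tO(n/k)$ rounds.\footnote{The notations $\tO$ and $\tilde\Omega$ hide factors polylogarithmic in $n$. ``With high probability'' (w.h.p.) means with probability at least $1-n^{-c}$ for any desired constant $c$.} They proved that this number of rounds is optimal up to polylogarithmic factors. This leaves open which approximation factors are possible in that many rounds. We settle the question for $p$-median, where the threshold is $1$, and for $p$-center, where it is $2$ unless $k$ is within a polylogarithmic factor of $n$.

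\subsection{Problem Definitions}

The input is a connected undirected graph $G=(V,E)$ with $n$ vertices, $m$ edges and integer edge lengths in $[1,\poly(n)]$. Let $d$ be its shortest path metric, let $d(j,F)=\min_{i\in F}d(j,i)$, and let $B(v,r)=\{j : d(v,j)\le r\}$.

Fix an integer $z\ge1$ and write $D=d^z$. Given $1\le p<n$, the \textit{$(p,z)$-clustering} problem asks for a set $F\subseteq V$ of exactly $p$ open facilities that minimizes
\[\cost(F)=\sum_{j\in V}D(j,F).\]
We denote the minimum by $\OPT$. The case $z=1$ is \pmedian, and the case $z=2$ is $p$-means. The \pcenter\ problem minimizes $\max_j d(j,F)$ instead. The uncapacitated facility location problem (\facloc) has opening costs $f_i\in[1,\poly(n)]$ and no bound on $|F|$, and it minimizes $\sum_{i\in F}f_i+\sum_j d(j,F)$.

An \textit{$\alpha$-solver} is a sequential algorithm for the following version of $(p,z)$-clustering. It is given a finite metric, a set of candidate facilities and a multiset of clients. It returns, w.h.p., at most $p$ candidates whose cost is within a factor $\alpha$ of the best possible. Exhaustive search is a $1$-solver.

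\subsection{The $k$-machine Model and Input-Output Specification}

There are $k$ machines, where $2\le k\le n$. In each synchronous round, every machine may send $O(\log n)$ bits to every other machine. Only rounds are counted. Each vertex is \textit{hosted} by a machine chosen independently and uniformly at random. The host knows the edges at that vertex and the hosts of their other endpoints.

We consider the two output requirements of \cite{BIPP}.
\begin{itemize}
\item \textit{Full output.} The host of a client knows the facility to which it is assigned. The host of an open facility knows all of its clients. In both cases the hosts of those vertices are known too.
\item \textit{Light output.} This is the same, except that the host of an open facility need only know the number of its clients.
\end{itemize}
As in the algorithms of \cite{BIPP}, clients are assigned to approximately nearest facilities. Our guarantees hold for the cost of the assignment that is output.

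\subsection{Our Results}

\begin{theorem}\label{thm:main}
Fix an integer $z\ge1$, a constant $\alpha\ge1$ and an $\alpha$-solver. For every $p$ and every $0<\epsilon\le1$, an $(\alpha+\epsilon)$-approximate $(p,z)$-clustering with exactly $p$ facilities and full output can be computed w.h.p.\ in $(n/k)\cdot\poly(\log n/\epsilon)$ rounds. Local computation is polynomial, apart from $O(\log n)$ executions of the solver. In particular, with unrestricted local computation, \pmedian\ and $p$-means have $(1+\epsilon)$-approximations in $\tO(n/k)$ rounds for every constant $\epsilon>0$.
\end{theorem}

For \pmedian\ with full output and $k\ge 4$, the number of rounds is optimal up to polylogarithmic factors \cite[Lemma 3]{BIPP}. Since \pmedian\ is APX-hard, one cannot expect the factor $1+\epsilon$ with polynomial local computation. The theorem improves on $6+\epsilon$ under that restriction as well. The solver of Cohen-Addad et al.~\cite{CGLSS} gives $2+\epsilon$, and the solver in the recent preprint \cite{OpenAI} gives $1+2/e+\epsilon$.

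\begin{theorem}\label{thm:lb}
Any algorithm that, with probability $1-o(1)$, approximates \pcenter\ within a factor less than $2$, or \pmedian\ within a factor $1+1/n$, needs $\Omega(n^2/(k^2\log n))$ rounds. This holds for unweighted graphs and $p=3$, and even if each machine only has to know which of its own vertices are open.
\end{theorem}

Thus \pcenter\ has no analogue of Theorem \ref{thm:main}. Moreover, when $k\le n^{1-\Omega(1)}$, the polynomial dependence on $1/\epsilon$ in Theorem \ref{thm:main} is unavoidable.

The main open question of \cite{BIPP} is whether light output allows constant factors in $\tO(n/k^2)$ rounds. Our last result is a short application of known parallel algorithms. It gives a positive answer for two of the three problems when $m=\tO(n)$.

\begin{theorem}\label{thm:sparse}
For every constant $\epsilon>0$, a $(3+\epsilon)$-approximation for \facloc\ and a $(2+\epsilon)$-approximation for \pcenter, with light output, can be computed w.h.p.\ in $\tO(m/k^2+1)$ rounds.
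\end{theorem}

We prove the lower bounds first, in Section \ref{sec:lb}. Sections \ref{sec:prelim} and \ref{sec:median} prove Theorem \ref{thm:main}, and Section \ref{sec:sparse} proves Theorem \ref{thm:sparse}.

\subsection{Related Work}

The algorithms of \cite{BIPP} build on Thorup's idea \cite{Thorup} of reading a graph metric through a few shortest path computations, and so does ours. Inamdar et al.~\cite{IPP} extended that approach to facility location with outliers. We know of no earlier improvement of the factor $6+\epsilon$ in $\tO(n/k)$ rounds for general $p$, $k$ and $G$. There are two routine ways to reach $1+\epsilon$. One can collect the graph at one machine in $\tO(m/k)$ rounds, or compute distances from every point of a coreset \cite{Chen,FL} in $\tO(pn/k)$ rounds. Both bounds can be as large as $n^2/k$.

The closest precedent for Theorem \ref{thm:main} concerns maximum coverage. Bateni et al.~\cite{BEM} and McGregor and Vu \cite{MV} showed that space nearly linear in the number of sets preserves a nearly optimal solution. In that problem, discarding a small fraction of the chosen sets does little harm. In \pmedian, closing a single facility can multiply the cost by a large factor.

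Several of our ingredients have known sources. Two good clusterings agree on their well-separated centers, and where they disagree some centers can be closed cheaply. This principle appears in Cohen-Addad et al.~\cite{CKM} and Fichtenberger et al.~\cite{FLNS}. The removal of surplus facilities is central to \cite{LS,CGLSS}, and the rerouting inequality we use for it is from Chrobak et al.~\cite{CKY}. Our sampling probabilities adapt those used for coresets \cite{Chen,FL}. What we add is a sparse covering structure that can be computed from approximate distances (Lemma \ref{lem:cover}), and an exchange argument (Lemma \ref{lem:exchange}) that makes it usable even when few or no facilities can be spared.

Klauck et al.~\cite{KNPR} used set disjointness under a random partition to prove lower bounds in this model. In the \textsc{Congest} model, lower bounds are known for dominating set \cite{Bachrach} and for approximating \pcenter\ within a factor below $4/3$ \cite{BP}. Augustine et al.~\cite{AKP} developed PRAM simulation in the $k$-machine model, which is the method behind Theorem \ref{thm:sparse}.

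\section{Lower Bound Results}\label{sec:lb}

We use the following theorem of Razborov \cite{Razborov}. Suppose Alice and Bob hold $\ell$-element subsets of $[4\ell-1]$ that have at most one common element. Then deciding whether the sets intersect, with error at most $1/3$, takes $\Omega(\ell)$ bits. The graph in a $k$-machine instance may not depend on the random partition, so we need a version in which random coordinates are revealed.

\begin{Lemma}\label{lem:disj}
Let $c>0$ be a constant. Let $Q\subseteq[N]$ be determined by public coins, with $|Q|\ge cN$ with probability $1-o(1)$. Alice receives $x\in\{0,1\}^N$, Bob receives $y\in\{0,1\}^N$, and both see $x_i$ and $y_i$ for all $i\notin Q$. Suppose a protocol decides whether $x_i=y_i=1$ for some $i$, with error $o(1)$ for every fixed $(x,y)$. Then it communicates $\Omega(N)$ bits.
\end{Lemma}
\begin{proof}
We solve Razborov's problem with $\ell=\lfloor cN/10\rfloor$. The players publicly draw $Q$ and an independent uniform word $\tau\in\{00,01,10\}^N$. With probability $1-o(1)$, each of the three symbols occurs at least $2\ell$ times within $Q$. If this fails, they give up. Otherwise they publicly select, uniformly within $Q$, $\ell$ positions carrying $10$, $\ell$ positions carrying $01$ and $2\ell-1$ positions carrying $00$. They overwrite these positions with the coordinates of their own instance, in a uniformly random order, and run the protocol on the resulting word.

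Condition on $Q$, on the symbols outside $Q$ and on the symbol counts inside $Q$. By symmetry, the arrangement inside $Q$ is uniform. If the sets are disjoint, overwriting does not change the counts. The input is then distributed like $\tau$, which is independent of the protocol's coins, so the error is $o(1)$.

If the sets intersect, the input is distributed like $\tau$ after a random $10$ in $Q$ is changed to $11$ and a random $01$ in $Q$ is changed to $00$. Had these two positions been drawn from all of $[N]$, the input would be independent of the protocol's coins and the error would be $o(1)$. Whenever the players do not give up, two positions so drawn both lie in $Q$ with probability at least $(2\ell/N)^2=\Omega(1)$. Hence the error is $o(1)$ in this case too.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lb}]
Let $x,y\in\{0,1\}^{h\times h}$. We build a graph with $n=7h+6$ vertices. It has three cliques $\{a_s\}$, $\{b_s\}$ and $\{c_s\}$, indexed by $s\in[h]$. Each clique has two \textit{guards}, which are adjacent to all of that clique and to nothing else. For each $r\in[h]$ there are four more vertices:
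\begin{itemize}
\item $q_r$ is adjacent to $a_s$ for $s\ge r$, and to $b_s$ for $s<r$;
\item $q'_r$ is adjacent to $a_s$ for $s<r$, and to $b_s$ for $s\ge r$;
\item $g_r$ is adjacent to $c_t$ for $t\ne r$, and to $a_s$ when $x_{sr}=1$;
\item $g'_r$ is adjacent to $c_t$ for $t\ne r$, and to $b_s$ when $y_{sr}=1$.
\end{itemize}
An edge $\{a_1,c_1\}$ makes the graph connected.

The guards force any dominating set of size three to have the form $\{a_s,b_{s'},c_t\}$. Such a set dominates all $q_r$ and $q'_r$ exactly when $s=s'$. It dominates all $g_r$ and $g'_r$ exactly when $x_{st}=y_{s't}=1$. So a dominating triple exists if and only if $x$ and $y$ intersect. A dominating triple has radius $1$ and total distance $n-3$. Every other triple has radius at least $2$ and total distance at least $n-2$. An algorithm as in the theorem therefore returns a dominating triple whenever there is one.

Let Alice simulate $\lfloor k/2\rfloor$ machines and let Bob simulate the rest, with the partition drawn from public coins. Let $Q$ consist of the pairs $(s,r)$ for which Alice hosts $a_s,g_r$ and Bob hosts $b_s,g'_r$. Each index $s$ and each index $r$ qualifies independently with probability at least $2/9$. So $|Q|\ge h^2/25$ with probability $1-o(1)$. The information given in Lemma \ref{lem:disj} suffices for the simulation, which costs $O(k^2\log n)$ bits per round. Another $O(\log n)$ bits suffice to check whether the output dominates. The bound follows from Lemma \ref{lem:disj} with $N=h^2$.
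\end{proof}

\section{Technical Preliminaries}\label{sec:prelim}

From now on, $\eta>0$ is an accuracy parameter. It is smaller than a suitable constant that depends only on $z$ and $\alpha$. Constants hidden by $O(\cdot)$ may depend on $z$ and $\alpha$, but not on $\eta$. We will take $\eta=\Theta(\epsilon)$. We may assume $\epsilon\ge n^{-2}$, since otherwise there is time to collect the whole graph at one machine.

Our only access to the metric is through \textit{Multi-Source Shortest Paths} (MSSP). The following result rests on the algorithm of Becker et al.~\cite{BKKL}.

\begin{Lemma}[{\cite[Lemmas 4 and 5]{BIPP}}]\label{lem:mssp}
Let $T\subseteq V$ be nonempty. In $(n/k)\cdot\poly(\log n/\eta)$ rounds, w.h.p., the host of each vertex $v$ can learn a source $t\in T$ and an estimate $\tilde d$ with $d(v,t)\le\tilde d\le(1+\eta)\,d(v,T)$. If $|T|\ge2$, then $O(\log n)$ such calls give each $v\in T$ the same guarantee with respect to $T\setminus\{v\}$.
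\end{Lemma}

One machine acts as a \textit{coordinator}. Every machine hosts $\tO(n/k)$ vertices w.h.p. So in $\tO(n/k)$ rounds the coordinator can tell the hosts which of their vertices lie in $T$, and can collect all $n$ answers. We therefore describe sequential algorithms run by the coordinator and count their MSSP calls. Calls with $T=\emptyset$ are skipped. We assume nothing about which valid answer a call returns.

The first subroutine finds several nearby sources for each vertex. It isolates them by random sampling, as is done when finding witnesses for matrix products \cite{Seidel}.

\begin{Lemma}\label{lem:list}
Given $T\subseteq V$, a radius $r$ and an integer $L\ge1$, we can compute with $O(L^2\log n)$ MSSP calls a list $\Lambda(v)\subseteq T\cap B(v,(1+\eta)r)$ of size at most $L$ for every $v\in V$. W.h.p., every list either has size $L$ or contains all of $T\cap B(v,r)$.
\end{Lemma}
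\begin{proof}
Start with empty lists. In each trial, keep each vertex of $T$ independently with probability $1/(2L)$ and call MSSP on the sample. If $|\Lambda(v)|<L$ and the estimate of $v$ is at most $(1+\eta)r$, add the returned source to $\Lambda(v)$.

Suppose that $|\Lambda(v)|<L$ and some $j\in T\cap B(v,r)$ is not yet listed. The sample contains $j$ and avoids $\Lambda(v)$ with probability at least $\frac1{2L}(1-\frac1{2L})^L\ge\frac1{4L}$. In that event the list grows. It can grow at most $L$ times, so $O(L^2\log n)$ trials suffice w.h.p.
\end{proof}

A full list may leave out sources that we need. The next subroutine compensates for this with a few additional facilities. It raises a sampling probability in stages, as does the MIS algorithm of Afek et al.~\cite{Afek} used in \cite{BIPP}. We call the vertices of $T$ \textit{terminals} and those of $W$ \textit{candidates}.

\begin{algorithm2e}[ht]
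\caption{\textsc{Cover}$(W,T,r,L)$}\label{alg:cover}
Let $L':=\lceil 2c_1L\log n\rceil$ for a large constant $c_1$. Let $T_0:=T$ and $E':=\emptyset$. Declare all of $W$ active.\\
\For{$s:=0,1,\dots,\lceil\log_2 n\rceil$}{
Compute the lists of Lemma \ref{lem:list} for $(T_s,r,L')$. Add $(i,j)$ to $E'$ for each active $i$ and each $j\in\Lambda(i)$.\\
Deactivate every $i$ with $|\Lambda(i)|<L'$.\\
Put each active candidate into $S_s$ independently with probability $\pi_s:=\min\{1,2^s/n\}$.\\
Call MSSP on $S_s$. \textit{Attach} each $j\in T_s$ whose estimate is at most $(1+\eta)^2r$ to its returned source $i$, and add $(i,j)$ to $E'$.\\
Let $T_{s+1}$ consist of the terminals of $T_s$ that were not attached.
}
\textbf{return} $E'$
\end{algorithm2e}

We say that a set $F\subseteq W$ \textit{covers} a terminal $j$ if $(i,j)\in E'$ for some $i\in F$.

\begin{Lemma}\label{lem:cover}
Algorithm \ref{alg:cover} makes $\poly(L,\log n)$ MSSP calls. W.h.p., every $(i,j)\in E'$ has $d(i,j)\le(1+\eta)^2r$, and the following holds for all $F\subseteq W$ and all integers $M\ge1$. There is a set $S\subseteq W$ with $|S|\le M/L$ such that $F\cup S$ covers
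\begin{itemize}
\item[(a)] every terminal within distance $r$ of $F$, or
\item[(b)] at least $M$ terminals.
\end{itemize}
\end{Lemma}
\begin{proof}
The number of calls and the distance bound are immediate. Let $S^*=\bigcup_sS_s$. We first show that at least $2L|S^*|$ terminals are attached.

For $j\in T_s$, let $Y_s(j)$ be the set of candidates in $B(j,(1+\eta)r)$ that are active when $S_s$ is drawn. If $S_s$ meets $Y_s(j)$, then $j$ is attached in stage $s$. So w.h.p.\ every $j\in T_{s+1}$ has $\pi_s|Y_s(j)|=O(\log n)$. Since $Y_{s+1}(j)\subseteq Y_s(j)$ and $\pi_{s+1}\le2\pi_s$, it also has $\pi_{s+1}|Y_{s+1}(j)|=O(\log n)$. In stage $0$ we have $\pi_0|Y_0(j)|\le1$. By a Chernoff bound, w.h.p.\ $|S_s\cap Y_s(j)|\le c_1\log n$ for all $s$ and all $j\in T_s$.

Each $i\in S_s$ lists $L'$ terminals in stage $s$, and all of them are attached in that stage. Each terminal lies in at most $c_1\log n$ of these lists. Hence $|T_s\setminus T_{s+1}|\ge2L|S_s|$. Summing over $s$ proves the claim.

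Next we show that $F\cup S^*$ satisfies (a). Let $i\in F$, and let $j\in T\cap B(i,r)$ be a terminal that is never attached. The last stage samples every active candidate, so $i$ was deactivated at some stage. Its list was not full at that stage and therefore contained $j$. Thus $(i,j)\in E'$.

Suppose $M\le2L$, and take $S=\emptyset$. If some $i\in F$ has a full list in stage $0$, then (b) holds. Otherwise the lists of stage $0$ give (a).

Suppose $M>2L$, so that $h=\lceil M/(2L)\rceil\le M/L$. If $|S^*|\le h$, then $S=S^*$ gives (a). Otherwise let $S$ consist of the $h$ members of $S^*$ with the most attached terminals. They have at least $2Lh\ge M$ attached terminals in total, which gives (b).
\end{proof}

Finally, we record a relaxed triangle inequality. Let $v,v'\in V$ and let $F$ be nonempty. Considering separately the cases $d(v,v')\le\eta\,d(v',F)$ and $d(v,v')>\eta\,d(v',F)$ gives
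\begin{equation}\label{eq:tri}
D(v,F)\le(1+\eta)^zD(v',F)+(2/\eta)^zD(v,v').
\end{equation}
We also use $(x+y)^z\le2^z(x^z+y^z)$ for $x,y\ge0$ without comment.

\section{$p$-Median in $\tO(n/k)$ rounds}\label{sec:median}

We treat all $z$ together. The core of the algorithm is an improvement step. It takes an arbitrary set $A$ of $p$ vertices, which we call \textit{centers}, and returns $p$ vertices of cost at most $\alpha\OPT+O(\eta)\cost(A)$. To do so, it learns a graph $H$ from the pairs returned by \textsc{Cover} and runs the solver on $H$.

There are two difficulties. First, Lemma \ref{lem:cover} opens additional facilities, and an equal number must be closed again. We define a number $u$ such that $\eta u$ facilities can be closed cheaply. Second, $u$ may be far smaller than $p$, and we can only afford to apply Lemma \ref{lem:cover} with $M=u\cdot\poly(\log n/\eta)$. We therefore contract most clusters to single weighted points and sample fewer than $M$ of the other clients. The sampled clients always fall under alternative (a) of the lemma. The contracted points may be much more numerous, and for them we also use alternative (b).

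\subsection{Identifying Settled Clusters}\label{sec:settled}

An MSSP call on $A$ gives each vertex $j$ a center $a(j)$ and an estimate $e_j$ with $d(j,a(j))\le e_j\le2d(j,A)$. Define
\[C_a=\{j:a(j)=a\},\qquad \Gamma_a=\sum_{j\in C_a}e_j^z,\qquad\Gamma=\sum_{a\in A}\Gamma_a .\]
Then $1\le\OPT\le\Gamma\le2^z\cost(A)$. For every nonempty $F$ we have
\begin{equation}\label{eq:centers}
\sum_{a\in A}|C_a|\,D(a,F)\le2^z\big(\Gamma+\cost(F)\big).
\end{equation}

The second part of Lemma \ref{lem:mssp} gives each center $a$ another center $\nu(a)$ and an estimate. Let $\delta_a$ be half of that estimate, so that
\[\delta_a\le d(a,A\setminus\{a\})\qquad\text{and}\qquad d(a,\nu(a))\le2\delta_a.\]
If $p=1$, put $\delta_a=0$ and $\nu(a)=a$. The quantity $\rho_a=|C_a|\,\delta_a^z$ measures the price of closing $a$.

Let $u$ be the smallest positive integer such that fewer than $u$ centers have $\rho_a<\Gamma/u$. Then $u\le p+1$. By the minimality of $u$,
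\begin{equation}\label{eq:cheap}
\text{there are $u-1$ centers whose values $\rho_a$ sum to at most $\Gamma$.}
\end{equation}
Put $U=u/\eta^{z+1}$ and $\zeta=\eta^{2z+2}$.

\begin{Definition}
A center $a$ is \emph{settled} if $\rho_a\ge\Gamma/u$ and $\Gamma_a\le\zeta\Gamma/u$. The set of settled centers is denoted by $A^*$.
\end{Definition}

At most $u+u/\zeta\le2u/\zeta$ centers are unsettled. Moreover,
\begin{equation}\label{eq:few}
\eta^{-z}\sum_{a\in A'}\Gamma_a\le\eta\Gamma\qquad\text{for every $A'\subseteq A^*$ with $|A'|\le U$.}
\end{equation}

For $a\in A^*$, define the \textit{inner clients} $I_a$ and the \textit{core} $K_a\subseteq I_a$ by
\[I_a=\{j\in C_a:e_j\le\delta_a/10\},\qquad K_a=\{j\in C_a:e_j\le2\eta\delta_a\}.\]
Put $n_a=|I_a|$ and $\Phi_a(v)=\sum_{j\in I_a}D(j,v)$. We need three simple facts.
\begin{itemize}
\item[(F1)] $n_a\ge|C_a|/2$. Indeed, $\Gamma_a\le\zeta\rho_a$, so at most $10^z\zeta|C_a|$ members of $C_a$ are not inner.
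\item[(F2)] $B(a,\eta\delta_a)\subseteq K_a\subseteq B(a,2\eta\delta_a)$. Indeed, if $d(v,a)\le\eta\delta_a$, then $e_v\le2\eta\delta_a$ and $d(a,a(v))\le3\eta\delta_a<\delta_a$, so $a(v)=a$.
\item[(F3)] Every vertex $j\notin I_a$ has $d(j,a)\ge\delta_a/20$. If $a(j)=a$, this follows from $e_j\le2d(j,a)$. Otherwise $\delta_a\le d(a,j)+e_j\le3d(j,a)$.
\end{itemize}

\begin{Lemma}\label{lem:rep}
With $O(\log n/\eta^2)$ MSSP calls we can find a \emph{representative} $b_a\in K_a$ for every $a\in A^*$ such that, w.h.p.,
\[\Phi_a(b_a)\le\min_{v\in K_a}\Phi_a(v)+O(\eta)\Gamma_a\le2\Gamma_a,\qquad n_aD(a,b_a)=O(\Gamma_a),\qquad d(a,b_a)\le\eta\delta_a/2 .\]
\end{Lemma}
\begin{proof}
If $\Gamma_a=0$, take $b_a=a$. In each trial, draw one vertex from every other set $I_a$, choosing $j$ with probability $q_j$ proportional to $e_j^z+\Gamma_a/n_a$. Call MSSP on the set of drawn vertices.

A vertex $v\in K_a$ is within distance $(2\eta+1/10)\delta_a<\delta_a/2$ of the vertex $j$ drawn from $I_a$. Its distance from $I_{a'}$, for $a'\ne a$, is at least $(1-2\eta-1/10)\,d(a,a')\ge\delta_a/2$. So the call returns $d(j,v)$ up to a factor $1+\eta$.

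The variable $D(j,v)/q_j$ has mean $\Phi_a(v)$. We have $q_j\ge e_j^z/(2\Gamma_a)+1/(2n_a)$ and
\begin{equation}\label{eq:move}
n_aD(a,v)\le2^z\big(\Gamma_a+\Phi_a(v)\big).
\end{equation}
Hence the variable is at most $2^{z+1}(\Gamma_a+n_aD(a,v))=O(\Gamma_a+\Phi_a(v))$. By Hoeffding's inequality, averaging over $O(\log n/\eta^2)$ trials estimates $\Phi_a(v)$ within $O(\eta)(\Gamma_a+\Phi_a(v))$, for all $a$ and all $v\in K_a$, w.h.p. This bound includes the error of the MSSP calls.

Let $b_a$ minimize the estimate over $K_a$. Since $a\in K_a$ and $\Phi_a(a)\le\Gamma_a$, the first claim follows. The second follows from \eqref{eq:move}. By (F1) we have $\Gamma_a\le2\zeta n_a\delta_a^z$. So $d(a,b_a)=O(\zeta^{1/z})\delta_a=O(\eta^2)\delta_a$, which gives the third.
\end{proof}

\subsection{Contracting Settled Clusters}

We move the inner clients of each settled center to its representative, and we allow no other facility in its core. The remaining candidates and the unmoved clients are
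\[W=\Big(V\setminus\bigcup_{a\in A^*}K_a\Big)\cup\{b_a:a\in A^*\},\qquad J=V\setminus\bigcup_{a\in A^*}I_a .\]
The contracted objective and the cost of the move are
\[\cost'(F)=\sum_{a\in A^*}n_aD(b_a,F)+\sum_{j\in J}D(j,F),\qquad \Phi=\sum_{a\in A^*}\Phi_a(b_a).\]

Call a nonempty set $F\subseteq W$ \textit{admissible} if $|F|\le p$ and $F$ omits at most $U$ representatives. If $F\subseteq W$ omits $b_a$, then $d(b_a,F)\ge\eta\delta_a/2$ by (F2) and Lemma \ref{lem:rep}. By (F1), this gives $n_aD(b_a,F)=\Omega(\eta^z\Gamma/u)$. Since $\eta$ is small, for every nonempty $F\subseteq W$ with $|F|\le p$ we obtain
\begin{equation}\label{eq:adm}
\sum_{a\in A^*}n_aD(b_a,F)\le2\alpha\Gamma\quad\Longrightarrow\quad F\text{ is admissible.}
\end{equation}

\begin{Lemma}\label{lem:contract}
\begin{itemize}
\item[(i)] Every admissible $F$ has $\cost(F)\le\Phi+(1+O(\eta))\cost'(F)+O(\eta)\Gamma$.
\item[(ii)] Some admissible $F_0$ has $\Phi+\cost'(F_0)\le\OPT+O(\eta)\Gamma$.
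\end{itemize}
\end{Lemma}
\begin{proof}
(i) If $b_a\in F$, the clients in $I_a$ pay at most $\Phi_a(b_a)$. Otherwise, by \eqref{eq:tri} and Lemma \ref{lem:rep}, they pay at most $(1+\eta)^zn_aD(b_a,F)+O(\eta^{-z})\Gamma_a$. Sum these bounds and apply \eqref{eq:few} to the omitted representatives.

(ii) Let $F^*$ be an optimal solution. Form $F_0\subseteq W$ by replacing each facility of $F^*$ that lies in a core $K_a$ by $b_a$. If $o\in K_a$ and $j\notin I_a$, then (F2) and (F3) give $d(j,o)\ge\delta_a/40$ and $d(o,b_a)\le4\eta\delta_a$. Therefore
\begin{equation}\label{eq:snap}
D(j,F_0)\le(1+O(\eta))D(j,F^*),\quad\text{unless $j\in I_a$ for some $a$ with $K_a\cap F^*\ne\emptyset$.}
\end{equation}
In particular, the inequality holds for all $j\in J$.

The $p$ open balls of radius $\delta_a/2$ around the centers $a\in A$ are disjoint. Call $a\in A^*$ \textit{regular} if its ball contains exactly one facility of $F^*$ and that facility lies in $K_a$. We claim that at most $U$ settled centers are irregular.

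By \eqref{eq:centers}, for any $t>0$, at most $2^{z+1}u/t^z$ centers satisfy both $\rho_a\ge\Gamma/u$ and $d(a,F^*)\ge t\delta_a$. Taking $t=\eta$ shows that $O(u/\eta^z)$ cores miss $F^*$. Now take $t=1/2$, and recall that fewer than $u$ centers have $\rho_a<\Gamma/u$. This shows that $O(u)$ of the $p$ balls miss $F^*$. As $|F^*|=p$, only $O(u)$ balls contain two or more facilities. So there are $O(u/\eta^z)\le U$ irregular centers.

We now bound the contribution $\Phi_a(b_a)+n_aD(b_a,F_0)$ of each $a\in A^*$.

\textbf{Case 1.} The center $a$ is regular, with facility $o\in K_a$. Each $j\in I_a$ is within $(1/10+2\eta)\delta_a$ of $o$, and at distance at least $2\delta_a/5$ from every other facility of $F^*$. So $\Phi_a(o)=\sum_{j\in I_a}D(j,F^*)$. Since $b_a\in F_0$, Lemma \ref{lem:rep} bounds the contribution by $\sum_{j\in I_a}D(j,F^*)+O(\eta)\Gamma_a$.

\textbf{Case 2.} The center $a$ is irregular and $K_a$ meets $F^*$. Then $b_a\in F_0$, and the contribution is at most $2\Gamma_a$.

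\textbf{Case 3.} The core $K_a$ misses $F^*$. By \eqref{eq:tri} and \eqref{eq:snap}, the contribution is at most $(1+O(\eta))\sum_{j\in I_a}D(j,F^*)+O(\eta^{-z})\Gamma_a$.

Add these bounds to those for $J$, apply \eqref{eq:few} to the irregular centers, and use $\OPT\le\Gamma$. This gives the inequality in (ii). In particular $\cost'(F_0)\le2\Gamma$, so $F_0$ is admissible by \eqref{eq:adm}.
\end{proof}

\subsection{Sampling the Remaining Clients}\label{sec:sample}

An admissible set is determined by at most $U$ omitted representatives and at most $U+2u/\zeta$ members that are not representatives. So there are $\exp(O(u\log n/\zeta))$ admissible sets. This lets the sample size depend on $u$ in place of $p$.

For $j\in J$ define
\[\sigma_j=\begin{cases}e_j^z/\Gamma&\text{if }a(j)\in A^*,\\ e_j^z/\Gamma+\zeta/(u|C_{a(j)}|)&\text{otherwise.}\end{cases}\]
Then $\sum_{j\in J}\sigma_j\le3$. In both cases $\sigma_j\ge\zeta/(u|C_{a(j)}|)$. In the first case this holds because $e_j>\delta_{a(j)}/10$ and $\rho_{a(j)}\ge\Gamma/u$.

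Let $N=\lceil c_2u\log n/\zeta^2\rceil$ for a large constant $c_2$, and let $\omega_j=\max\{1,\lfloor1/(N\sigma_j)\rfloor\}\le n$. Put each $j\in J$ into a sample $P$ independently with probability $1/\omega_j$. Let $w_j=\omega_j$ for $j\in P$, and let $w_j=0$ otherwise. The \textit{weighted clients} are the representatives $b_a$, with weights $n_a$, and the vertices $j\in P$, with weights $w_j$. Their objective is
\[\val(F)=\sum_{a\in A^*}n_aD(b_a,F)+\sum_{j\in P}w_jD(j,F).\]

\begin{Lemma}\label{lem:sample}
The following hold w.h.p.
\begin{itemize}
\item[(i)] $|P|\le12N$ and $\sum_{j\in P}w_je_j^z\le2\Gamma$.
\item[(ii)] For every $a\in A$, we have $\big|\sum_{j\in J\cap C_a}(w_j-1)\big|\le\eta|C_a|$.
\item[(iii)] For every admissible $F$, we have $|\val(F)-\cost'(F)|=O(\eta)(\Gamma+\cost(F))$.
\end{itemize}
\end{Lemma}
\begin{proof}
Since $1/\omega_j\le2N\sigma_j$, the mean of $|P|$ is at most $6N$. A Chernoff bound gives $|P|\le12N$.

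Let $(x_j)_{j\in J}$ be fixed numbers with $|x_j|\le\beta\sigma_j$ and $\sum_j|x_j|\le X$. The terms $(w_j-1)x_j$ are independent and have mean zero. They vanish when $\omega_j=1$, and otherwise $\omega_j|x_j|\le\beta/N$. So they are bounded by $\beta/N$ and have total variance at most $\beta X/N$. For $0<\theta\le1$, Bernstein's inequality gives
\begin{equation}\label{eq:bern}
\Pr\Big[\Big|\sum_{j\in J}(w_j-1)x_j\Big|>\theta X\Big]\le2\exp\Big(-\frac{\theta^2NX}{3\beta}\Big).
\end{equation}
For the rest of (i), take $x_j=e_j^z$, $\beta=X=\Gamma$ and $\theta=1$. For (ii), let $x$ be the indicator of $C_a$, and take $\beta=u|C_a|/\zeta$, $X=|C_a|$ and $\theta=\eta$.

For (iii), fix an admissible $F$. Let $x_j=D(j,F)-D(a(j),F)$ if $e_j\ge\eta\,d(a(j),F)$, and let $x_j=0$ otherwise. In both cases
\[|x_j|\le(2/\eta)^ze_j^z\qquad\text{and}\qquad D(j,F)=x_j+(1\pm O(\eta))\,D(a(j),F).\]
Apply \eqref{eq:bern} with $\beta=X=(2/\eta)^z\Gamma$ and $\theta=\eta^{z+1}$. The failure probability is at most $2\exp(-\zeta N/3)$, which permits a union bound over all admissible sets. Thus $|\sum_j(w_j-1)x_j|\le2^z\eta\Gamma$. Combining this with (ii) gives
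\[\Big|\sum_{j\in J}(w_j-1)D(j,F)\Big|\le2^z\eta\Gamma+O(\eta)\sum_{a\in A}|C_a|\,D(a,F).\]
Now (iii) follows from \eqref{eq:centers}.
\end{proof}

Lemma \ref{lem:contract} gives $\cost(F_0)=O(\Gamma)$. Hence Lemma \ref{lem:sample}(iii) implies
\begin{equation}\label{eq:F0}
\val(F_0)\le\OPT-\Phi+O(\eta)\Gamma .
\end{equation}

\subsection{Learning a Sparse Metric}\label{sec:H}

Divide the weighted clients into \textit{classes}. The sample $P$ is one class. The representatives are divided according to the value of $\lfloor\log_{1+\eta}n_a\rfloor$. Let $\Delta$ be $n$ times the largest edge length. The \textit{radii} are the numbers $(1+\eta)^s$ for integers $0\le s\le\lceil\log_{1+\eta}\Delta\rceil$. Let $R=O(\log^2n/\eta^2)$ be the number of pairs consisting of a class and a radius. Put
\[M=13N,\qquad L=\lceil RM/(\eta u)\rceil .\]
Since $N/u=O(\log n/\zeta^2)$, we have $L=\poly(\log n/\eta)$.

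The graph $H$ has vertex set $V$ and the following edges:
\begin{itemize}
\item for every class $T$ and radius $r$, the pairs returned by \textsc{Cover}$(W,T,r,L)$, with length $(1+\eta)^2r$;
\item for every $j\in V$, the edge $\{j,a(j)\}$, with length $e_j$;
\item for every $a\in A$, the edge $\{a,\nu(a)\}$, with length $2\delta_a$.
\end{itemize}
Let $d_H$ be the shortest path metric of $H$, truncated at $\Delta$. Define $\val_H$ like $\val$, with $d_H$ in place of $d$. Since $d_H\ge d$, we have $\val_H\ge\val$. The next two lemmas show that $H$ still has a nearly optimal solution. The sets constructed in their proofs are used only in the analysis.

\begin{Lemma}\label{lem:exchange}
There is a set $F_1\subseteq W$ with $|F_1|\le p+\eta u$ and $\val_H(F_1)\le(1+\eta)^{3z+1}\val(F_0)$.
\end{Lemma}
\begin{proof}
Let $X$ be the set of representatives omitted by $F_0$, so $|X|\le U$. For each $j\in P\cup X$ choose a nearest facility of $F_0$, and let $Z_0$ be the set of chosen facilities. Apply Lemma \ref{lem:cover} to $Z_0$ and $M$ in each of the $R$ executions of \textsc{Cover}. Let $S$ be the union of the resulting sets, and let $Z=Z_0\cup S$. Then
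\[|S|\le RM/L\le\eta u,\qquad |Z|\le12N+2U.\]
We start from the solution $F_0\cup S$ and modify it. We never close a facility of $Z$.

A client of $P$ that lies in $F_0$ belongs to $Z_0$ and pays nothing. Consider any other $j\in P\cup X$. Let $T$ be its class, and let $r$ be the smallest radius with $r\ge d(j,F_0)$. Then $d(j,Z_0)\le r\le(1+\eta)\,d(j,F_0)$. If alternative (a) holds for $(T,r)$, then $d_H(j,Z)\le(1+\eta)^3d(j,F_0)$, and nothing more is needed. This always happens for $j\in P$, because $|P|<M$.

Otherwise $j$ is an omitted representative $b_a$, and alternative (b) holds. Then at least $M$ representatives in its class are within $d_H$-distance $(1+\eta)^2r$ of $Z$. Choose one of them, $b_{a'}$, that is not in $Z\cup X$ and has not been chosen before. This is possible because fewer than $12N+4U\le M$ vertices are excluded. Since $b_{a'}\notin X$, it is open. We close $b_{a'}$ and open $b_a$, which does not increase the number of facilities. Now $b_a$ pays nothing. Since $n_{a'}\le(1+\eta)n_a$, the client $b_{a'}$ pays at most
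\[n_{a'}\big((1+\eta)^2r\big)^z\le(1+\eta)^{3z+1}\,n_aD(b_a,F_0).\]
We charge this amount to the term of $b_a$ in $\val(F_0)$.

Let $F_1$ be the solution after all these exchanges. Every representative in $F_0$ that was not closed still pays nothing, so all weighted clients are accounted for.
\end{proof}

\begin{Lemma}\label{lem:close}
There is a set $F_2\subseteq W$ with $|F_2|\le p$ and $\val_H(F_2)\le\OPT-\Phi+O(\eta)\Gamma$.
\end{Lemma}
\begin{proof}
By \eqref{eq:F0} and Lemma \ref{lem:exchange}, the set $F_1$ satisfies the bound on $\val_H$. So assume $|F_1|=p+t$ with $1\le t\le\eta u$. Since $u\le p+1$, this implies $p>1$.

Consider the $u-1$ centers from \eqref{eq:cheap} and the edges $\{a,\nu(a)\}$ among them. Every subgraph of this graph has at most as many edges as vertices, so the graph is $3$-colorable. Remove a largest color class from $A$, and call the remaining set $A^-$. Then $|A^-|\le p-(u-1)/3$, and $\nu(a)\in A^-$ for every removed center $a$.

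We claim that $\val_H(A^-)=O(\Gamma)$. A weighted client $j\in C_a$ has $d_H(j,A^-)\le e_j$ if $a\in A^-$, and $d_H(j,A^-)\le e_j+2\delta_a$ otherwise. The weighted sum of $e_j^z$ over $P$ is $O(\Gamma)$ by Lemma \ref{lem:sample}(i). The same holds for the representatives, by Lemma \ref{lem:rep} and $e_{b_a}\le2d(a,b_a)$. By Lemma \ref{lem:sample}(ii), the total weight in $C_a$ is at most $2|C_a|$. So each removed center adds $O(\rho_a)$, and the claim follows from \eqref{eq:cheap}.

For each member of $A^-$, mark a $d_H$-nearest facility of $F_1$. Let $F'$ be the set of marked facilities. Going from a client $j$ to its nearest member of $A^-$, and from there to the facility it marked, shows that
\[d_H(j,F')\le2d_H(j,A^-)+d_H(j,F_1).\]
Hence $\val_H(F')=O(\Gamma)$.

Charge each unmarked facility of $F_1$ the cost of serving its weighted clients from $F'$. The charges sum to at most $\val_H(F')$. There are at least $t+(u-1)/3\ge u/3$ unmarked facilities. Closing the $t$ of them with the smallest charges therefore adds at most $(3t/u)\val_H(F')=O(\eta)\Gamma$ to the objective.
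\end{proof}

\subsection{Putting It All Together}

\begin{algorithm2e}[ht]
\caption{\textsc{Improve}$(A)$}\label{alg:improve}
Compute the clusters, the number $u$, the settled centers and their representatives (Section \ref{sec:settled}).\\
Draw the sample $P$ (Section \ref{sec:sample}).\\
Run \textsc{Cover} for every class and radius, and build $H$ (Section \ref{sec:H}).\\
Run the $\alpha$-solver on the metric $d_H$, the candidates $W$ and the weighted clients. Let $F$ be its output.\\
\textbf{return} $F$, padded with arbitrary vertices to size $p$
\end{algorithm2e}

\begin{Lemma}\label{lem:improve}
Algorithm \ref{alg:improve} makes $\poly(\log n/\eta)$ MSSP calls. W.h.p., its output has cost at most $\alpha\OPT+O(\eta)\cost(A)$.
\end{Lemma}
\begin{proof}
The number of calls follows from Lemmas \ref{lem:mssp}, \ref{lem:cover} and \ref{lem:rep}, since $R$ and $L$ are $\poly(\log n/\eta)$. By Lemma \ref{lem:close},
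\[\val(F)\le\val_H(F)\le\alpha(\OPT-\Phi)+O(\eta)\Gamma\le2\alpha\Gamma .\]
So $F$ is admissible by \eqref{eq:adm}. Lemmas \ref{lem:contract}(i) and \ref{lem:sample}(iii) now give
\[\cost(F)\le\Phi+\val(F)+O(\eta)\big(\Gamma+\cost(F)\big)\le\alpha\OPT+O(\eta)\big(\Gamma+\cost(F)\big).\]
The second step uses $\alpha\ge1$ and $\Phi\ge0$. Rearranging and using $\OPT\le\Gamma\le2^z\cost(A)$ proves the bound. Padding does not increase the cost.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Start from any $p$ vertices. Their cost is at most $n\Delta^z\le\poly(n)\cdot\OPT$. Apply Algorithm \ref{alg:improve} repeatedly, each time to the previous output. By Lemma \ref{lem:improve}, after $O(\log n)$ applications the cost is at most $(\alpha+O(\eta))\OPT$ w.h.p.

A last MSSP call assigns the clients and loses a factor of at most $(1+\eta)^z$. Each machine then sends the $\tO(n/k)$ assignments of its own vertices to every other machine, which yields full output. Choose $\eta$ to be a sufficiently small constant times $\epsilon$. There are $\poly(\log n/\epsilon)$ MSSP calls in all, so Lemma \ref{lem:mssp} gives the number of rounds.

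All client weights are integers of size at most $n$, so each instance given to the solver has polynomial size. Every other local step takes polynomial time.
\end{proof}

\section{Faster algorithms for sparse graphs}\label{sec:sparse}

With light output there is no need for a coordinator, and MSSP itself can be made faster. We use the following theorem of Rozho\v{n} et al.~\cite{RGHZL}. For constant $\eta>0$, a $(1+\eta)$-approximate shortest path tree of an undirected graph with polynomially bounded non-negative lengths can be computed deterministically on a PRAM with $\tO(m)$ work and polylogarithmic depth.

\begin{Lemma}\label{lem:fast}
For constant $\eta>0$, the guarantees of Lemma \ref{lem:mssp} can be achieved w.h.p.\ in $\tO(m/k^2+1)$ rounds.
\end{Lemma}
\begin{proof}
Suppose every machine has to send and receive $\tO(m/k+k)$ words. Relay each word through a uniformly random machine. By a Chernoff bound, all words are delivered in $\tO(m/k^2+1)$ rounds w.h.p. We call this a \textit{balanced exchange}.

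Consider a deterministic PRAM algorithm with $\tO(m)$ work and polylogarithmic depth. At a polylogarithmic cost, we may assume that its reads and writes are exclusive. Divide its $\tO(m)$ processors evenly among the machines, and place its memory cells by a shared $O(\log n)$-wise independent hash function. Then w.h.p.\ each step takes $O(1)$ balanced exchanges.

Loading the input needs care, because one machine may know $\Omega(n)$ edges. Call a vertex \textit{heavy} if its degree exceeds $m/k$. There are at most $2k$ heavy vertices. W.h.p.\ each machine hosts $O(\log n)$ of them, and it announces these to all machines. An edge with an endpoint that is not heavy is written to memory by the host of such an endpoint. By a Chernoff bound, each machine writes $\tO(m/k)$ edges of this kind. An edge between two heavy vertices is written by one of its two hosts, which adds $O(k\log n)$ edges per machine. Ties are broken by vertex identifiers, and the machines exchange their counts to agree on memory positions. So the graph and the set $T$ are loaded in one balanced exchange.

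Now join a new source to $T$ by edges of length zero, and simulate the algorithm of \cite{RGHZL}. Pointer jumping finds, for each vertex $v$, its distance from the source in the tree and the child of the source above it. One more balanced exchange returns these answers to the hosts. The second part of Lemma \ref{lem:mssp} again takes $O(\log n)$ calls.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sparse}]
The algorithms of \cite[Theorems 3 and 5]{BIPP} achieve the factors $3+\epsilon$ for \facloc\ and $2+\epsilon$ for \pcenter\ w.h.p. While selecting facilities, they communicate only through polylogarithmically many MSSP calls and global sums, minima and maxima. They use the answer for a vertex only at its host. Each global aggregate takes $O(1)$ rounds, and we implement each call by Lemma \ref{lem:fast}.

One more call assigns the clients, with the identifier of its host attached to each source. The number of clients of each facility is then found by sorting and prefix sums, using the same PRAM simulation.
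\end{proof}

\section{Conclusions}

Polylogarithmically many approximate shortest path computations reveal enough of a graph metric to find a nearly optimal $p$-median solution, for every $p$ and with no additional facilities. In the $k$-machine model this gives the factor $1+\epsilon$ in a nearly optimal number of rounds. For \pcenter, in contrast, going below the factor $2$ raises the number of rounds from $\tO(n/k)$ to $\tilde\Omega((n/k)^2)$.

We have answered the light-output question of \cite{BIPP} only in part. Theorem \ref{thm:sparse} gives no gain once $m\ge nk$, and Theorem \ref{thm:lb} concerns only small approximation factors. It remains open whether some constant factor is achievable in $\tO(n/k^2+1)$ rounds on dense graphs. Our approximation scheme collects its data at one machine, so we also do not know whether light output allows the factor $1+\epsilon$ in substantially fewer than $n/k$ rounds, even on sparse graphs.

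\end{document}
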